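# The optimal order of discrete approximations to neutral differential inclusions with a rough neutral coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform approximation of the trajectory set of a neutral differential inclusion in $\mathbb R^n$ over $m$ delay intervals. The neutral coefficient is continuous and $\alpha$-Hölder, $0\le\alpha<1$, and the other data are Lipschitz. For $n(m-1)\ge2$ we find an explicit exponent $\gamma$ such that no scheme depending affinely on $N$ parameters from $[-1,1]$ has worst-case error $o(N^{-\gamma})$. An Euler scheme with suitable sample points attains the order $\gamma$ for all scalar inclusions and for systems with box-constrained controls acting along fixed directions. For $n=1$ and a merely continuous coefficient, $\gamma=1/2+1/m$. For general nonconvex right-hand sides, random sample points give the order $(1+\alpha)/2$ in expectation.

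*Keywords:* Neutral differential inclusions; Euler scheme; Order barrier; Zonotopes; Discrepancy

## 1. Introduction

Let $n,m$ be positive integers, let $F:\mathbb R^{2n}\times[0,m]\rightrightarrows\mathbb R^n$, and let $A(t)$ be a continuous $n\times n$ matrix on $[0,m]$. Taking the delay as the unit of time, we denote by $(P)$ the problem

$$\text{minimize}\quad \varphi(x(m))+\int_0^m f(x(t),x(t-1),\dot x(t),\dot x(t-1),t)\,dt$$

over the arcs that are absolutely continuous on $[0,m]$ and satisfy

$$\begin{cases}\dot x(t)-A(t)\dot x(t-1)\in F(x(t),x(t-1),t)\quad\text{a.e. }t\in[0,m],\\ x(t)=c(t)\ \text{ for }t\in[-1,0),\qquad x(0)=x_0.\end{cases}\tag{1.1}$$

Let $S\subset C([0,m];\mathbb R^n)$ be the set of these trajectories. We ask how closely a discretization of a given size can approximate $S$ in the Hausdorff distance, written $\operatorname{haus}$.

In [12], Mordukhovich and Wang proved convergence of discrete approximations for constant $A$. In [19], Wang considered continuous $A(t)$ and stated convergence, without a rate, for the scheme

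$$x_{j+1}-A(t_{j+1})x_{j+1-N}\in x_j-A(t_j)x_{j-N}+hF(x_j,x_{j-N},t_j),\tag{1.2}$$

where $h=1/N$ and $t_j=jh$. However, (1.2) discretizes $\frac d{dt}[x(t)-A(t)x(t-1)]$, which is not the left side of (1.1). For $n=m=1$, $F=\{0\}$, $c\equiv x_0=1$ and $A(t)=t$, the trajectory is $x\equiv1$, whereas (1.2) gives $x_j=1+t_j$. Thus Theorems 2.1 and 4.1 of [19] fail as stated, and the neutral term must be discretized differently.

For $0\le\alpha<1$ put $\|A\|_\alpha=\sup|A|+\sup_{s\ne t}|A(t)-A(s)|/|t-s|^\alpha$. We use the following assumptions.

- (A1) $A$ is continuous and $\|A\|_\alpha<\infty$. For $\alpha=0$ this requires only continuity.
- (A2) $F$ has nonempty compact values and $c\in C^1[-1,0]$. The mappings $F,f,\dot c$ are bounded and Lipschitz in all variables, and $\varphi$ is Lipschitz.
- (A3) There are fixed vectors $d_1,\dots,d_r\in\mathbb R^n$ and bounded Lipschitz functions $g$ and $\rho_l$, the latter scalar, such that
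$$\operatorname{co}F(x,y,t)=\Big\{g(x,y,t)+\sum_{l=1}^r u_l\,\rho_l(x,y,t)\,d_l\ \Big|\ |u_l|\le1\Big\}.$$

Assumptions (A1) and (A2) are in force throughout. Assumption (A3) is needed only where stated, and it follows from (A2) when $n=1$.

Choose *tags* $s_j\in[t_j,t_{j+1}]$ for $0\le j<N$, and extend them by $s_{j+N}=s_j+1$. Our scheme is

$$x_{j+1}=x_j+hv_j,\qquad v_j-A(s_j)v_{j-N}\in F(x_j,x_{j-N},t_j),\qquad 0\le j<mN,\tag{1.3}$$

with $x_j=c(t_j)$ and $v_j=\dot c(t_j)$ for $j<0$. Let $S_N$ be the set of its piecewise linear trajectories on $[0,m]$. Problem $(P_N)$ is to minimize $\varphi(x_{mN})+h\sum_jf(x_j,x_{j-N},v_j,v_{j-N},t_j)$ subject to (1.3).

The usual choice $s_j=t_j$ has order $\alpha$, in line with the estimates of Dontchev and Farkhi [6]. This is exact, and cell averages of $A$ do no better. Indeed, take $n=1$, $m\ge2$, $F=[-1,1]$, zero initial data and $A(t)=h^\alpha\sin(2\pi Nt)$. Both rules replace $A$ by $0$, which changes the maximum of $x(2)-x(1)$ by $2h^\alpha/\pi$.

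To describe the best possible order, suppose that $D:=n(m-1)\ge2$ and put

$$\kappa=\frac{\max\{1,\alpha D\}}{1-\alpha},\qquad 
\gamma=1-\frac{D-1}{2(D+\kappa)}=\begin{cases}1-\dfrac{(1-\alpha)(D-1)}{2+2(1-\alpha)D},&\alpha\le1/D,\\[3mm] \dfrac{1+\alpha}2+\dfrac{1-\alpha}{2D},&\alpha\ge1/D.\end{cases}\tag{1.4}$$

Our main result, Theorem 4.1, is a lower bound of order $N^{-\gamma}$ for an inclusion whose right-hand side is a constant segment. It applies to every affine image of the cube $[-1,1]^N$, so it allows arbitrary meshes, coefficients and linear interpolation rules, chosen with full knowledge of $A$. Theorem 3.1 shows that under (A3) suitable tags attain this order with no logarithmic loss. In particular, for merely continuous $A$ and under (A3), the optimal order is

$$\frac12+\frac1{n(m-1)+1},$$

and the constant does not depend on the modulus of continuity of $A$.

Without (A3), random tags give the order $(1+\alpha)/2$ (Theorem 2.1). By (1.4), no larger order is attainable by such schemes for all $n$ and $m$. We do not determine the exact order for fixed $n\ge2$ without (A3).

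For nonconvex ordinary inclusions with regular data, Euler error estimates are due to Grammel [7] and Sandberg [14]. For ordinary differential equations, random sample points give the order $\min\{1,\alpha+1/2\}$; see [4]. The results closest to ours concern zonoids in $\mathbb R^{D+1}$. Their worst-case distance from sums of $N$ segments has exact order $N^{-1/2-3/(2D)}$, by Bourgain, Lindenstrauss and Milman [5], Matoušek [10] and Siegel [15]. Whole trajectories obey the different law (1.4), because the dual variable can move in time. Section 3 adapts the halving and chaining method of [10,15] to this motion. Section 4 uses an entropy argument in the spirit of Siegel and Xu [16], with the sampling method of Maurey [13] applied on several scales as in Ball and Pajor [2].

Constants $C$ may depend on $n,m,\alpha$, on a bound for $\|A\|_\alpha$, and on the data in (A2) and (A3), but never on $N$. For a finite sequence $z=(z_j)$ we write $\|z\|_{BV}=\max_j|z_j|+\sum_j|z_{j+1}-z_j|$.

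## 2. Convergence of discrete approximations

In this section we reduce the error

$$\mathcal E_N=\operatorname{haus}(S,S_N)+|\inf(P)-\inf(P_N)|$$

to a quadrature error, and we estimate it for arbitrary and for random tags.

**Theorem 2.1.** *Assume (A1) and (A2). For arbitrary tags, $\mathcal E_N\to0$ and $\mathcal E_N\le Ch^\alpha$. If $s_0,\dots,s_{N-1}$ are independent and uniformly distributed in their cells, then $\mathbb E\,\mathcal E_N\le Ch^{(1+\alpha)/2}$.*

Every velocity below arises from $\dot c$ by at most $m$ steps $v\mapsto Av+u$, with $u$ in a value of $F$. It is therefore bounded by a constant $\Lambda$. Let $Y$ be the set of arcs that have the initial data in (1.1) and are $\Lambda$-Lipschitz on $[0,m]$. We regard $S$ and $S_N$ as subsets of $Y$. For $y\in Y$ and $t\in[0,1)$ put

$$\zeta^y(t)=(y(t-1),y(t),\dots,y(t+m-1),t).$$

For $\zeta=(y_{-1},\dots,y_{m-1},t)$ and $s\in[0,1]$, let $G(\zeta,s)\subset\mathbb R^{nm+1}$ consist of the vectors

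$$\Big(v_0,\dots,v_{m-1},\ \sum_{i=0}^{m-1}f(y_i,y_{i-1},v_i,v_{i-1},i+t)\Big)$$

with $v_{-1}=\dot c(t-1)$ and $v_i-A(i+s)v_{i-1}\in F(y_i,y_{i-1},i+t)$. These sets are compact and uniformly bounded. Taking nearest points successively in $i$ gives

$$\operatorname{haus}(G(\zeta,s),G(\zeta',s'))\le C|\zeta-\zeta'|+C\max_i|A(i+s)-A(i+s')|.\tag{2.1}$$

Let $H(\zeta,p,s)=\max\{p\cdot V\mid V\in G(\zeta,s)\}$ and

$$\Delta=\sup_{y\in Y,\ \|p\|_{BV}\le1}\Big|\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}\big[H(\zeta^y(t_j),p_j,s)-H(\zeta^y(t_j),p_j,s_j)\big]ds\Big|.$$

**Lemma 2.2.** $\mathcal E_N\le C(\Delta+h)$.

**Proof.** Put $\varepsilon=\Delta+h$ and fix $y\in Y$. We call either problem *frozen at $y$* if $y(t),y(t-1)$ are substituted for the state arguments of $F$ and $f$. Frozen trajectories, together with their running costs, correspond to measurable selections $V(s)\in G(\zeta^y(s),s)$ in the continuous case and to sequences $V_l\in G(\zeta^y(t_l),s_l)$ in the discrete case. Let $X$ and $X_N$ be the resulting sets of sequences

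$$\Big(\int_0^{t_j}V\,ds\Big)_{j=1}^N\qquad\text{and}\qquad\Big(h\sum_{l<j}V_l\Big)_{j=1}^N,$$

with the maximum norm. The set $X$ is convex and compact [1, Section 8.6].

A functional $(\lambda_j)$ with $\sum|\lambda_j|\le1$ acts on the $l$th cell through $p_l=\sum_{j>l}\lambda_j$, and $\|p\|_{BV}\le2$. Comparing support functions and using (2.1), we obtain $\operatorname{haus}(X,\operatorname{co}X_N)\le2\Delta+Ch$.

Bárány and Grinberg [3] proved that if subsets $K_l$ of the unit ball of $\mathbb R^d$ satisfy $0\in\operatorname{co}K_l$, then there are points $k_l\in K_l$ whose partial sums all have norm at most $2d$. Applied to translates of the sets $G(\zeta^y(t_l),s_l)$, this gives $\operatorname{haus}(X_N,\operatorname{co}X_N)\le Ch$. Hence each frozen trajectory of either kind has a frozen partner of the other kind within $C\varepsilon$, both uniformly and in cost.

Let $y\in S$. It is a trajectory of the problem frozen at itself. Let $\tilde x$ be its discrete partner, with velocities $\tilde v_j$. Construct $x\in S_N$ by choosing $v_j-A(s_j)v_{j-N}$ as a point of $F(x_j,x_{j-N},t_j)$ nearest to $\tilde v_j-A(s_j)\tilde v_{j-N}$. With $\eta_j=\max_{l\le j}|x_l-y(t_l)|$, at most $m$ backward steps give $|v_j-\tilde v_j|\le C\eta_j$. Therefore

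$$\eta_j\le C\varepsilon+Ch\sum_{l<j}\eta_l.$$

Gronwall's inequality gives $\eta_j+|v_j-\tilde v_j|\le C\varepsilon$. So $x$ is within $C\varepsilon$ of $y$, uniformly and in cost.

Conversely, let $y\in S_N$ have the continuous partner $\tilde x$. Suppose that a trajectory $x$ has been constructed up to time $i$ with $|x-\tilde x|+|\dot x-\dot{\tilde x}|\le C\varepsilon$ a.e. On $[i,i+1]$, (1.1) is then an ordinary inclusion, measurable in time and Lipschitz in the state. The arc $\tilde x$ satisfies it with defect at most $C\varepsilon$ a.e. Filippov's theorem [1, Theorem 10.4.1] extends $x$ to $[i,i+1]$ with an estimate of the same form. After $m$ steps we obtain $x\in S$ within $C\varepsilon$ of $y$, uniformly and in cost. $\square$

**Proof of Theorem 2.1.** By (2.1), $\Delta\le C\sup_{|t-s|\le h}|A(t)-A(s)|$. This proves the assertions for arbitrary tags.

For random tags, put $z_j=(\zeta^y(t_j),p_j)$ and $U_j(z)=H(z,s_j)-H(z,t_j)$. On the relevant bounded set, the functions $U_j$ are uniformly Lipschitz and $|U_j|\le Ch^\alpha$. Symmetrization with independent random signs $\sigma_j$ gives

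$$\mathbb E\Delta\le2h\,\mathbb E\sup_{y,p}\Big|\sum_j\sigma_jU_j(z_j)\Big|.$$

Since $\|z\|_{BV}\le C$, each coordinate of $z$ is a difference of two bounded monotone sequences. In the norm $(h\sum_j|\cdot|^2)^{1/2}$, such sequences have metric entropy at most $C/\varepsilon$ at scale $\varepsilon$ [18, Theorem 2.7.5]. For fixed tags the same bound holds for the vectors $(U_j(z_j))_j$. Dudley's entropy integral [18, Corollary 2.2.8] yields

$$\mathbb E\Delta\le C\sqrt h\Big(h^\alpha+\int_0^{Ch^\alpha}\varepsilon^{-1/2}d\varepsilon\Big)\le Ch^{(1+\alpha)/2}.\qquad\square$$

## 3. Discrete approximations of optimal order

From now on $D=n(m-1)\ge2$, and $\kappa,\gamma$ are given by (1.4).

**Theorem 3.1.** *Assume (A1)–(A3). For every $N$ there are tags, depending only on $N,\alpha,A$ and $d_1,\dots,d_r$, such that $\operatorname{haus}(S,S_N)\le CN^{-\gamma}$.*

We use two known results.

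*Partial coloring* (Lovett and Meka [9, Theorem 4]). Let $w_i\in\mathbb R^M$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le M/16$. For every $\chi^0\in[-1,1]^M$ there is $\chi\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$ and $|(\chi-\chi^0)\cdot w_i|\le\lambda_i|w_i|$ for all $i$. This form, with exact signs and countably many constraints, follows from the cited one by compactness.

*Packing* (Haussler [8]). In a class of sets of VC dimension at most $D$, a subfamily that is $\varepsilon$-separated in a probability measure has at most $(C/\varepsilon)^D$ members.

The packing bound applies to the half-spaces $\{u\in\mathbb R^{D+1}\mid z\cdot u>0\}$, $z\ne0$. Indeed, normalizing one coordinate of $z$ to $\pm1$ splits them into $2(D+1)$ classes of VC dimension at most $D$.

**Lemma 3.2.** *Consider finitely many systems, each consisting of vectors $u_k,\bar u_k\in\mathbb R^{D+1}$, $1\le k\le M$, of norm at most $2$. For every $\chi^0\in[-1,1]^M$ there is $\chi\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$ such that $\xi=\chi-\chi^0$ satisfies*

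$$\Big|\sum_{k\le k_0}\xi_k(|z\cdot u_k|-|z'\cdot u_k|)\Big|\le\Gamma|z-z'|,\tag{3.1}$$

$$\Big|\sum_{k\le M}\xi_k|z\cdot u_k|\Big|\le\Gamma M^{-1/D}|z|,\tag{3.2}$$

$$\Big|\sum_{k\le M}\xi_k(|z\cdot u_k|-|z\cdot\bar u_k|)\Big|\le\Gamma\eta|z|\tag{3.3}$$

*for each system, all $z,z'$ and all $k_0\le M$. Here $\eta=\max_k|u_k-\bar u_k|$ and $\Gamma=CM^{(D-1)/(2D)}$, with $C$ depending only on $D$ and the number of systems.*

**Proof.** Fix one system, a set $\mathcal I$ of $q$ indices and a number $\beta>0$. Let $\operatorname{sg}t=1$ for $t>0$ and $\operatorname{sg}t=-1$ otherwise. Let $\pi_k$ be the uniform probability on the segment $[\bar u_k,u_k]$. Let $\pi$ be the average of three probabilities: $q^{-1}\sum_{\mathcal I}\delta_{u_k}$, $q^{-1}\sum_{\mathcal I}\pi_k$, and the uniform measure on the unit sphere. For unit vectors put

$$\operatorname{dist}(z,z')=\pi\{u\mid\operatorname{sg}(z\cdot u)\ne\operatorname{sg}(z'\cdot u)\}.$$

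The spherical part of $\pi$ gives $|z-z'|\le C\operatorname{dist}(z,z')$.

By the packing bound there are $2^{-l}$-nets $Z_l$, $l\ge0$, for this metric with $|Z_l|\le C2^{Dl}$. For $l\ge1$, give each $y\in Z_l$ a nearest parent $y^-\in Z_{l-1}$ and set

$$\omega_y(u)=\operatorname{sg}(y\cdot u)-\operatorname{sg}(y^-\cdot u).$$

For $l=0$ omit the second term. Associate with $y$ the following vectors indexed by $k\in\mathcal I$, extended by zero, where $i$ runs over the coordinates:

$$\big(\omega_y(u_k)u_{k,i}\big)_k,\qquad\big(2^l\omega_y(u_k)\,y\cdot u_k\big)_k,\qquad\Big(\frac{(u_k-\bar u_k)_i}\eta\int\omega_y\,d\pi_k\Big)_k.$$

The last type is omitted if $\eta=0$. Whenever $\omega_y(u_k)\ne0$ we have $|y\cdot u_k|\le C2^{-l}$. Thus, by the choice of $\pi$, all these vectors have norm at most $C(q2^{-l})^{1/2}$.

For each of them impose the constraint $|\xi\cdot w|\le\lambda_l|w|$, where $\lambda_l^2=32\log_+(2^{Dl}/\beta)$. These constraints contribute at most

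$$C\sum_l2^{Dl}\min\{1,\beta^22^{-2Dl}\}\le C\beta\tag{3.4}$$

to the sum in the partial coloring theorem. Also, $\sum_l\lambda_l2^{-tl}\le C\beta^{-t/D}$ for $t=1/2$ and $t=3/2$.

If $z$ is a net point with chain of ancestors $z_l\in Z_l$, then $|z-z_l|\le C2^{-l}$ and $\operatorname{sg}(z\cdot u)=\sum_l\omega_{z_l}(u)$. Consequently,

$$|z\cdot u_k|=\sum_l\omega_{z_l}(u_k)\big[z_l\cdot u_k+(z-z_l)\cdot u_k\big],$$

$$|z\cdot u_k|-|z\cdot\bar u_k|=\sum_lz\cdot(u_k-\bar u_k)\int\omega_{z_l}\,d\pi_k.$$

The constraints therefore imply

$$\Big|\sum_{\mathcal I}\xi_k\operatorname{sg}(z\cdot u_k)u_k\Big|\le C\sqrt q\,\beta^{-1/(2D)},\tag{3.5}$$

$$\Big|\sum_{\mathcal I}\xi_k|z\cdot u_k|\Big|\le C\sqrt q\,\beta^{-3/(2D)},\qquad\Big|\sum_{\mathcal I}\xi_k(|z\cdot u_k|-|z\cdot\bar u_k|)\Big|\le C\eta\sqrt q\,\beta^{-1/(2D)}.\tag{3.6}$$

The left sides are continuous for $\operatorname{dist}$, so these bounds hold for all unit $z$.

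For each system, use this construction with $\mathcal I=\{1,\dots,M\}$ and $\beta=\varepsilon M$. Use it also with every dyadic interval $\mathcal I=\{j2^i+1,\dots,(j+1)2^i\}\subset\{1,\dots,M\}$ and $\beta=\varepsilon2^i(2^i/M)^{1/2}$. The numbers $\beta$ add up to at most $C\varepsilon M$. By (3.4), the partial coloring theorem applies for a small fixed $\varepsilon$.

Now (3.6) gives (3.2) and (3.3). On a dyadic interval the right side of (3.5) is at most

$$CM^{(D-1)/(2D)}(2^i/M)^{1/2-3/(4D)},$$

and the last exponent is positive because $D\ge2$. The set $\{1,\dots,k_0\}$ is a disjoint union of dyadic intervals of different lengths. Hence the gradient of $z\mapsto\sum_{k\le k_0}\xi_k|z\cdot u_k|$ is bounded a.e. by $\Gamma$, which proves (3.1). $\square$

**Lemma 3.3.** *Given finitely many continuous curves $b:[0,1]\to\mathbb R^D$ with $\|b\|_\alpha<\infty$, there are tags such that*

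$$\Big|\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}\big[\,|z_j\cdot(1,b(s))|-|z_j\cdot(1,b(s_j))|\,\big]ds\Big|\le CN^{-\gamma}\|z\|_{BV}$$

*for each curve and every sequence $z$ in $\mathbb R^{D+1}$. The constant depends only on $D$, $\alpha$, the number of curves and their norms.*

**Proof.** By scaling, assume $\|b\|_\alpha\le1$. Divide $[0,1]$ into $N'$ equal cells, take any two points $s_k',s_k''$ in the $k$th cell, and put

$$u_k'=(1,b(s_k')),\qquad u_k''=(1,b(s_k'')),\qquad\phi_k(z)=|z\cdot u_k'|-|z\cdot u_k''|.$$

We claim that there are signs $\chi_k$, common to all the curves, with

$$\Big|\sum_k\chi_k\phi_k(z_k)\Big|\le C(N')^{1-\gamma}\|z\|_{BV}\quad\text{for all sequences }z.\tag{3.7}$$

Start with $\chi=0$ and call $k$ *active* while $|\chi_k|<1$. If $q\ge1$ indices are active, set

$$M=\lceil q^{D/(D+\kappa)}\rceil,\qquad K=\lfloor q/M\rfloor.$$

Form $K$ successive groups of $M$ active indices. Then $KM\ge q/2$, and at least half of the groups span a time interval of length at most $2/K$. We change $\chi$ only on these groups.

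In such a group, put $w=(2/K)^\alpha$ and let $b_*$ be the value of $b$ at one of its points. Set $\tilde u_k'=(1,(b(s_k')-b_*)/w)$ and define $\tilde u_k''$ likewise. Apply Lemma 3.2 to the systems $(u',u'')$, $(u'',u')$, $(\tilde u',\tilde u'')$, $(\tilde u'',\tilde u')$ of all the curves. Number the group by $1,\dots,M$ and write $\Sigma_i=\sum_{k\le i}\xi_k\phi_k$.

By (3.1), every $\Sigma_i$ is $2\Gamma$-Lipschitz. By (3.3), $|\Sigma_M(z)|\le\Gamma q^{-\alpha}|z|$. For $z=(\theta,p)$ we also have

$$\phi_k(z)=|\tilde z\cdot\tilde u_k'|-|\tilde z\cdot\tilde u_k''|,\qquad\tilde z=(\theta+p\cdot b_*,\,wp).$$

Truncating the first coordinate of $\tilde z$ to $[-w|p|,w|p|]$ does not change these differences. Hence (3.2) gives a second bound, and together

$$|\Sigma_M(z)|\le C\Gamma\min\{q^{-\alpha},K^{-\alpha}M^{-1/D}\}|z|\le C\Gamma|z|/K.$$

For the last inequality, note that $K\le q^{\kappa/(D+\kappa)}$. If $\alpha D\ge1$, this says $K\le q^\alpha$. If $\alpha D\le1$, it gives $K^{1-\alpha}\le q^{1/(D+\kappa)}\le M^{1/D}$.

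Summation by parts within a group gives

$$\sum_{k\le M}\xi_k\phi_k(z_k)=\Sigma_M(z_M)+\sum_{i<M}[\Sigma_i(z_i)-\Sigma_i(z_{i+1})].$$

Adding over the groups, we see that this round changes the sum in (3.7) by at most $C\Gamma\|z\|_{BV}\le Cq^{1-\gamma}\|z\|_{BV}$. At least $q/8$ indices cease to be active. Since $\gamma<1$, the errors of successive rounds are bounded by a geometric series, and (3.7) follows.

Now begin with a Riemann sum on $2^iN$ equal cells, repeating each $z_j$ on the corresponding $2^i$ cells. By uniform continuity, its error is at most $N^{-\gamma}\|z\|_{BV}$ for large $i$. To pass from $2N'$ cells to $N'$ cells, keep one of each two neighboring sample points according to the signs in (3.7). This changes the Riemann sum by at most $C(N')^{-\gamma}\|z\|_{BV}$. Summing over $N'=2^{i-1}N,\dots,N$ proves the lemma. $\square$

**Proof of Theorem 3.1.** We may take $f=0$. For $-1\le i<m$, let $B_i(s)$ be the $nm\times n$ matrix whose $k$th block, $0\le k<m$, is zero for $k<i$, the identity for $k=i$, and $A(k+s)\cdots A(i+1+s)$ for $k>i$. Dropping the last coordinate of $p$, we obtain from (A3)

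$$H(\zeta,p,s)=p\cdot B_{-1}(s)\dot c(t-1)+\sum_{i=0}^{m-1}\Big[p\cdot B_i(s)g_i+\sum_{l=1}^r|\rho_{il}\,p\cdot B_i(s)d_l|\Big],$$

where $g_i,\rho_{il}$ are the values of $g,\rho_l$ at $(y_i,y_{i-1},i+t)$. Along $\zeta^y(t_j)$ these coefficients have bounded $BV$ norms, and so do their products with $p_j$.

Block $0$ of $B_i(s)d_l$ is constant, and the other blocks form a curve in $\mathbb R^D$. Thus each term with an absolute value has the form treated in Lemma 3.3.

The linear terms are sums of expressions $z_j\beta(s)$, where $z_j$ is scalar and $\beta$ is an entry of some $B_i$. With $\beta_*=\max|\beta|$,

$$z_j\beta=|z_j^+(\beta_*+\beta)|-|z_j^-(\beta_*+\beta)|-\beta_*z_j.$$

The last term has no quadrature error, and the first two are covered by the curve $(\beta,0,\dots,0)$. Lemma 3.3, applied to all these curves, gives $\Delta\le CN^{-\gamma}$. Lemma 2.2 completes the proof. $\square$

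## 4. A lower bound for all linear schemes

This section concerns the inclusion (1.1) with

$$F\equiv[-e_1,e_1],\qquad c\equiv0,\qquad x_0=0,\tag{4.1}$$

where $e_1$ is the first coordinate vector. These data satisfy (A2) and (A3). A *zonotope with $N$ generators* is a set

$$Z=\Big\{z_0+\sum_{j=1}^Nu_jz_j\ \Big|\ |u_j|\le1\Big\},\qquad z_0,\dots,z_N\in C([0,m];\mathbb R^n).$$

Any scheme that makes $N$ independent selections from $F$ and processes them linearly produces such a set. In particular, $S_N$ is a zonotope with $mN$ generators. Let $\delta_N(A)$ be the infimum of $\operatorname{haus}(S,Z)$ over all zonotopes with $N$ generators.

**Theorem 4.1.** *Let $D=n(m-1)\ge2$ and $0\le\alpha<1$, and consider the data (4.1).*

*(i) There is $a=a(n,m,\alpha)>0$ such that for every $N$ some continuous $A$ with $\|A\|_\alpha\le2$ satisfies $\delta_N(A)\ge aN^{-\gamma}$.*

*(ii) For every positive sequence $\varepsilon_N\to0$ there is a single continuous $A$ with $\|A\|_\alpha\le2$ such that $\delta_N(A)\ge\varepsilon_NN^{-\gamma}$ for infinitely many $N$.*

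The coefficient will run many times around a curve that is hard to approximate. To add the errors of different turns, we need a lower bound in the mean over the dual variable.

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the Lebesgue norms for the standard Gaussian measure on $\mathbb R\times\mathbb R^D$. Fix a nonzero smooth $\psi$, supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $D$. For a positive integer $R$, a point $y\in\mathbb R^D$ and a finite signed measure $\nu$, put

$$\psi_y(\vartheta,p)=\sqrt R\,\psi(R(\vartheta+p\cdot y)),\qquad T\nu=\int\psi_y\,d\nu(y).$$

**Lemma 4.2.** *There are $a_0,a_1>0$ such that for every sufficiently large $R$ there is a continuous $1$-periodic curve $\Phi:\mathbb R\to[0,1]^D$ with*

$$\Phi(0)=0,\qquad\|\Phi\|_\alpha\le C\max\{1,R^{\alpha D-1}\},$$

*and with the following property. If $\mu$ is the image of Lebesgue measure on $[0,1]$ under $\Phi$, then*

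$$\|T(\mu-\nu)\|_1\ge a_1R^{-D/2}$$

*for every nonnegative measure $\nu$ on $\mathbb R^D$ of mass at most $8$ supported on at most $a_0R^D$ points.*

**Proof.** *Step 1: a family of curves.* Put $L=R^D$. The Peano curve $\Pi:[0,1]\to[0,1]^D$ starts at $0$, is $1/D$-Hölder and preserves Lebesgue measure [11]. Put $y_i=\Pi(i/L)$ and $\rho_{ij}=R|y_i-y_j|$. The interval $[(j-1)/L,j/L]$ is mapped within distance $C/R$ of $y_j$. Preservation of measure therefore gives

$$\#\{1\le j\le L\mid\rho_{ij}\le\rho\}\le C\rho^D\qquad(\rho\ge1).\tag{4.2}$$

For $\sigma\in\{-1,1\}^L$ define $\Phi$ as follows. For $i=1,\dots,L$, it moves linearly from $y_{i-1}$ to $y_i$ in time $1/(5L)$ and rests there for time $(2+\sigma_i)/(5L)$. It then returns linearly to $0$ in time $1/5$ and rests for the remaining time $t_\sigma\in[0,1]$. We have

$$|\Phi(t)-\Phi(s)|\le C\min\{R^{D-1}|t-s|,\ |t-s|^{1/D},\ 1\},$$

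which implies the stated Hölder bound. Moreover,

$$\mu=\mu_0+\frac1{5L}\sum_{i=1}^L\sigma_i\delta_{y_i}+t_\sigma\delta_0,\tag{4.3}$$

where $\mu_0$ does not depend on $\sigma$.

*Step 2: concentration.* The function $\chi(t)=\int\psi(u)\psi(u+t)\,du$ has compact support and is orthogonal to the polynomials of degree less than $D$. For a standard normal variable $\xi$, Taylor expansion of its density at $0$ gives $|\mathbb E\chi(\rho\xi)|\le C(1+\rho)^{-D-1}$. Bounding the density of $\vartheta$ by $1$ and using (4.2), we obtain

$$\Big\|\sum_i\lambda_i\psi_{y_i}\Big\|_2^2\le\sum_{i,j}\lambda_i\lambda_j\,\mathbb E\chi(\rho_{ij}\xi)\le C\sum_i\lambda_i^2.\tag{4.4}$$

Let $Q=\sum_i\psi_{y_i}^2$. The variance of $\vartheta+p\cdot y_i$ lies in $[1,1+D]$, so $\|Q\|_1\ge L/C$. The product $\psi_{y_i}\psi_{y_j}$ vanishes unless $R|p\cdot(y_i-y_j)|\le2$. Integrating first in $\vartheta$ gives

$$\|Q\|_2^2\le CR\sum_{i,j}(1+\rho_{ij})^{-1}\le CL^2,$$

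where we used (4.2), $\rho_{ij}\le CR$ and $D\ge2$. For uniformly random $\sigma$, the inequalities of Khintchine and Hölder now yield

$$\mathbb E\Big\|\sum_i\sigma_i\psi_{y_i}\Big\|_1\ge C^{-1}\|Q^{1/2}\|_1\ge C^{-1}\frac{\|Q\|_1^{3/2}}{\|Q\|_2}\ge C^{-1}\sqrt L.$$

By symmetry, adding a fixed function $g$ inside the norm does not decrease this expectation. By (4.4), the resulting function of $\sigma\in\mathbb R^L$ is convex and $C$-Lipschitz. Talagrand's inequality [17] gives sub-Gaussian deviations from the mean for such a function of random signs, with constants independent of $L$. Hence there is $a_2>0$ such that, for large $R$ and every integrable $g$,

$$\mathbb P\Big\{\Big\|g+\frac1L\sum_i\sigma_i\psi_{y_i}\Big\|_1\le a_2L^{-1/2}\Big\}\le e^{-a_2L}.\tag{4.5}$$

*Step 3: entropy of sparse measures.* Let $\mathcal D=\{0\}\cup\{\pm45\psi_y\mid y\in\mathbb R^D\}$. Let $\mathcal C$ consist of the convex combinations of at most $M=\lfloor2a_0L\rfloor$ elements of $\mathcal D$. We claim that for small $a_0$ and large $R$, the set $\mathcal C$ is covered by at most $e^{a_2L/2}$ balls of radius $\frac12a_2L^{-1/2}$ in the norm $\|\cdot\|_2$.

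Direct integration gives

$$\|\psi_y\|_2^2\le C(1+|y|)^{-1},\qquad\|\psi_y-\psi_{y'}\|_2\le CR|y-y'|.$$

So $\mathcal D$ contains $2^{-l}$-nets $\mathcal D_l$ with $|\mathcal D_l|\le CL2^{3Dl}$: use $0$ for $|y|>C4^l$ and a grid elsewhere. Give each point of $\mathcal D_l$ a nearest parent in $\mathcal D_{l-1}$. The differences between points and their parents form a set $\mathcal B_l$ of at most $|\mathcal D_l|$ elements, each of norm at most $2^{1-l}$.

Fix an integer $l_0\ge1$ and let $l_1=\lfloor\log_2L\rfloor$. Up to an error $2/L$, every element of $\mathcal C$ equals $g_{l_0}+\sum_{l_0<l\le l_1}g_l$. Here $g_{l_0}$ is a convex combination of at most $M$ points of $\mathcal D_{l_0}$, and $g_l\in\operatorname{co}\mathcal B_l$ for $l>l_0$.

In a Hilbert space, a convex combination of vectors of norm at most $\rho$ is within $\rho/\sqrt k$ of an average of $k$ of them, with repetitions allowed. This follows by independent sampling [13]. Use $k=2^{l_0}L$ for $g_{l_0}$ and $k=k_l=\lceil2^{-l}L\rceil$ for $g_l$. The total error is at most $2/L+C2^{-l_0/2}L^{-1/2}$. The number of possible approximants is at most

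$$\binom{|\mathcal D_{l_0}|+M}{M}\binom{2^{l_0}L+M}{M}\prod_{l_0<l\le l_1}\binom{|\mathcal D_l|+k_l}{k_l},$$

whose logarithm is at most

$$4a_0L\log(C2^{3Dl_0}/a_0)+CL\sum_{l>l_0}l\,2^{-l}.$$

The claim follows by choosing first $l_0$ large, then $a_0$ small, and then $R$ large.

*Step 4: choice of signs.* Apply (4.5) with $g=5T\mu_0-g_*$ for each center $g_*$ of this covering. A union bound gives one $\sigma$ for which $5T\mu_0+L^{-1}\sum_i\sigma_i\psi_{y_i}$ has distance at least $\frac12a_2L^{-1/2}$ from $\mathcal C$ in the norm $\|\cdot\|_1$. For every $\nu$ in the statement and large $R$, the function $5T(\nu-t_\sigma\delta_0)$ belongs to $\mathcal C$. By (4.3), the lemma holds with $a_1=a_2/10$. $\square$

**Proof of Theorem 4.1.** *Step 1: the coefficient.* Fix $N$ and an interval $I=[r_0,r_0+\ell]\subset[0,1]$. In this proof $C$ does not depend on $\ell$. Let $R$ be the least integer allowed in Lemma 4.2 with $a_0R^{D+\kappa}\ge4N$, and put

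$$K=\lceil\ell^{-1/(1-\alpha)}R^\kappa\rceil,\qquad w=R/K\le1,\qquad r_k=r_0+k\ell/K.$$

Then $R^{D+\kappa}\le CN$ and $4N/K\le a_0R^D$.

Write $\Phi=(\Phi_1,\dots,\Phi_{m-1})$ with blocks in $\mathbb R^n$. Set $b_0\equiv e_1$. For $1\le i<m$ set

$$b_i(s)=e_1+w\Phi_i(K(s-r_0)/\ell)\quad(s\in I),$$

and $b_i=e_1$ elsewhere on $[0,1]$. Define $A=A_0:=e_1e_1^{\mathsf T}$ on $[0,1]$ and

$$A(i+s)=\frac{b_i(s)e_1^{\mathsf T}}{e_1\cdot b_{i-1}(s)},\qquad1\le i<m,\quad s\in[0,1].$$

The denominators are at least $1$, and $A(i+s)b_{i-1}(s)=b_i(s)$. The matrix $A$ is continuous and equals $A_0$ outside $I+\{1,\dots,m-1\}$. By the choice of $K$,

$$\|A-A_0\|_\alpha\le Cw(K/\ell)^\alpha\max\{1,R^{\alpha D-1}\}\le C\ell^{1-\alpha}.\tag{4.6}$$

*Step 2: test functionals.* Let $Z$ have $N$ generators, and put $\delta=\operatorname{haus}(S,Z)$. For $\theta\in\mathbb R^K$ and $p=(p_1,\dots,p_{m-1})\in\mathbb R^D$ define

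$$\mathcal L(x)=\sum_{k=1}^K\Big(\theta_k-\sum_ip_i\cdot e_1\Big)\,e_1\cdot\big(x(r_k)-x(r_{k-1})\big)+\sum_{i=1}^{m-1}p_i\cdot\big(x(i+r_K)-x(i+r_0)\big).$$

Summation by parts gives $\|\mathcal L\|\le C(\|\theta\|_{BV}+|p|)$.

Write the inclusion as $\dot x(t)-A(t)\dot x(t-1)=u(t)e_1$ with $|u|\le1$. For $s\in[r_{k-1},r_k]$, the coefficient of $u(s)$ in $\mathcal L(x)$ is $\theta_k+wp\cdot\Phi(K(s-r_0)/\ell)$. The remaining coefficients do not involve $\theta$. Therefore

$$\max_S\mathcal L=-\min_S\mathcal L=\frac\ell K\sum_k\int|\theta_k+wp\cdot y|\,d\mu(y)+\Psi(p),\qquad\Psi(0)=0.$$

For the generators write $\mathcal L(z_j)=g_j\cdot\theta+\beta_j\cdot p$, with $g_j\in\mathbb R^K$. Comparing the half-lengths of the intervals $\mathcal L(Z)$ and $\mathcal L(S)$ gives

$$\Big|\sum_{j=1}^N|g_j\cdot\theta+\beta_j\cdot p|-\frac\ell K\sum_k\int|\theta_k+wp\cdot y|\,d\mu-\Psi(p)\Big|\le C\delta(\|\theta\|_{BV}+|p|).\tag{4.7}$$

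*Step 3: the generators are nearly localized in time.* Take $p=0$ in (4.7). Letting $\theta$ run over the coordinate vectors and adding, we obtain

$$\sum_j|g_j|_1\le\ell+C_1K\delta,\tag{4.8}$$

where $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms on $\mathbb R^K$. For a vector $\theta$ of random signs, $\mathbb E|g_j\cdot\theta|\le|g_j|\le\frac12(|g_j|_1+|g_j|_\infty)$. So (4.7) also gives $\frac12\sum_j(|g_j|_1+|g_j|_\infty)\ge\ell-CK\delta$. Together with (4.8), this yields

$$\sum_j(|g_j|_1-|g_j|_\infty)\le CK\delta.\tag{4.9}$$

Choose $k(j)$ with $|g_{j,k(j)}|=|g_j|_\infty$, put $G_j=\sum_kg_{jk}$, and define

$$\nu_k=\frac K\ell\sum_{k(j)=k,\ G_j\ne0}|G_j|\,\delta_{\beta_j/(wG_j)},\qquad W_k(\vartheta,p)=\int|\vartheta+p\cdot y|\,d(\nu_k-\mu)(y).$$

*Step 4: adding the errors.* Take $\theta_k=w(\vartheta+\zeta_k/R)$ with $|\zeta_k|\le1$. Since $w/R=1/K$, we have $\|\theta\|_{BV}\le|\vartheta|+3$, and (4.9) gives

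$$\sum_j|g_j\cdot\theta-G_j\theta_{k(j)}|\le C\delta.$$

Thus (4.7) becomes

$$\Big|\frac{w\ell}K\sum_kW_k(\vartheta+\zeta_k/R,p)+\Psi_1(p)\Big|\le C\delta(1+|\vartheta|+|p|),$$

where $\Psi_1(p)=\sum_{G_j=0}|\beta_j\cdot p|-\Psi(p)$. The $\zeta_k$ can be chosen independently, so

$$\frac{w\ell}K\sum_k\operatorname*{osc}_{|\zeta|\le1}W_k(\vartheta+\zeta/R,p)\le C\delta(1+|\vartheta|+|p|).\tag{4.10}$$

The identity $\psi(t)=\frac12\int\psi''(\zeta)|t-\zeta|\,d\zeta$ shows that

$$T(\nu_k-\mu)(\vartheta,p)=\frac{R^{3/2}}2\int_{-1}^1\psi''(\zeta)\,W_k(\vartheta-\zeta/R,p)\,d\zeta.$$

Since $\int\psi''=0$, its absolute value is at most $CR^{3/2}$ times the $k$th oscillation in (4.10). Integrating against the Gaussian measure gives

$$\frac{w\ell}KR^{-3/2}\sum_k\|T(\nu_k-\mu)\|_1\le C\delta.\tag{4.11}$$

Suppose that $C_1K\delta\le\ell$. By (4.8), the measures $\nu_k$ have total mass at most $2K$, and they have at most $N$ atoms altogether. So at least $K/2$ of them have mass at most $8$ and at most $4N/K\le a_0R^D$ atoms. Lemma 4.2 and (4.11) give

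$$\delta\ge C^{-1}\ell K^{-1}R^{-(D+1)/2}.$$

If $C_1K\delta>\ell$, the same bound is immediate. Since $\kappa+(D+1)/2=\gamma(D+\kappa)$, we conclude that

$$\delta_N(A)\ge a(\ell)N^{-\gamma},\tag{4.12}$$

with $a(\ell)>0$ independent of $N$.

*Step 5: conclusion.* For (i), fix $\ell$ so small that the right side of (4.6) is at most $1$.

For (ii), observe that $\mathcal L$ involves only velocities on $I+\mathbb Z$. Hence (4.12) holds for every continuous coefficient that agrees there with the one constructed. Choose disjoint intervals $I_i\subset(0,1)$ whose lengths satisfy $\sum_iC\ell_i^{1-\alpha}\le1$, with $C$ from (4.6). Choose $N_i\uparrow\infty$ with $\varepsilon_{N_i}\le a(\ell_i)$. If $A^{(i)}$ is the coefficient constructed for $I_i$ and $N_i$, then $A_0+\sum_i(A^{(i)}-A_0)$ has the required properties. $\square$

## 5. Convergence of optimal values

We finish by translating Theorems 3.1 and 4.1 into statements about optimization. In both parts the discretization is chosen before the cost.

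**Corollary 5.1.** *Let $n(m-1)\ge2$.*

*(i) Assume (A1)–(A3), and let $f$ be independent of the velocities. The tags of Theorem 3.1 give $|\inf(P)-\inf(P_N)|\le CN^{-\gamma}$.*

*(ii) Take the data (4.1) and the coefficient from Theorem 4.1(i). For every zonotope $Z$ with $N$ generators there is a smooth $\omega$ with $\int_0^m|\omega|\,dt\le1$ such that the minima of $\int_0^m\omega(t)\cdot x(t)\,dt$ over $S$ and over $Z$ differ by at least $\frac a2N^{-\gamma}$.*

**Proof.** In (i), the cost of $(P)$ is Lipschitz in the uniform norm, and on $S_N$ it differs from the cost of $(P_N)$ by at most $Ch$. The estimate follows from Theorem 3.1.

In (ii), both sets are convex and compact. Their Hausdorff distance is therefore the supremum of the absolute difference of their support functions over vector measures of total variation at most $1$. Both sets are bounded and equicontinuous, so measures with smooth densities give the same supremum. The assertion follows from Theorem 4.1(i). $\square$
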